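# CONTRACTIVE GRADIENT FLOWS AND CONVEXITY OF LOWER SEMICONTINUOUS FUNCTIONS ON LENGTH SPACES WITH EUCLIDEAN TANGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean value inequality is proved for Lipschitz gradient flows of lower semicontinuous functions on length spaces. Gradient flows are taken in De Giorgi's sense, relative to an upper gradient; they start from every point and have finite energy at positive times. It follows that, on a length space with Euclidean tangents, every contractive gradient flow solves the evolution variational inequality, and the function is geodesically convex. This covers Alexandrov spaces, finite dimensional RCD spaces, sub-Riemannian manifolds, and Wasserstein spaces over complete Riemannian manifolds. On an arbitrary length space, the flows solving the evolution variational inequality are characterized. Every non-Euclidean normed plane yields a counterexample to the convexity statement.

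*Key words and phrases.* Convex functions, lower semicontinuous functions, gradient flows, evolution variational inequality, Wasserstein space.

*2020 Mathematics Subject Classification:* 49J52, 47H20, 53C23, 49Q22.

## 1. INTRODUCTION

The subject of this paper is the passage from monotonicity to convexity for lower semicontinuous functions on metric spaces. Correa, Jofré and Thibault [7] proved that such a function on a reflexive Banach space is convex when its subdifferential is monotone. Their tool was the approximate mean value theorem of Zagrodny [27]. Hosseini [14] carried both results over to Hadamard manifolds, using the convexity of the distance.

A metric space has no subdifferential in general, but monotonicity still has a meaning there. If two curves $u,\tilde u$ in a Hadamard manifold have velocities $-\xi$ and $-\tilde\xi$, then
$$\frac{d}{dt}\frac12d(u,\tilde u)^2=\langle\xi,\exp_u^{-1}\tilde u\rangle+\langle\tilde\xi,\exp_{\tilde u}^{-1}u\rangle .$$
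Monotonicity in [14] says that the right side is nonpositive for subgradients $\xi,\tilde\xi$. Its metric form is therefore the contractivity of the gradient flow, and the question becomes whether a function with a contractive gradient flow must be convex.

In the metric theory, contractivity and convexity are both consequences of the evolution variational inequality (EVI); see [2, 8, 18]. The passage back from contractivity is known in a number of cases. For the entropy on a Wasserstein space it is due to von Renesse and Sturm [24] over manifolds, and to Ambrosio, Gigli and Savaré [3] over metric measure spaces with linear heat flow. Dimensional versions are in [6, 10]. Bolley and Carrillo [5] treated nonlinear diffusions. Daneri and Savaré [8] and Liero and Mielke [16] treated flows that are smooth on a suitable dense set. Han [13] considered functions with additional Sobolev regularity on RCD spaces, and Parker [23] proved the monotonicity criterion for differentiable functionals on $\mathcal P_2(\mathbb R^n)$. Each of these results uses the form of the functional or a differentiability assumption. It is also known that the theory changes in non-Euclidean normed spaces [20, 25].

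We answer the question for general lower semicontinuous functions. The main result, Theorem 2.5, says that on any length space a flow solves the EVI if and only if it is a contractive gradient flow, in the sense of Definition 1.2, and the surfaces it sweeps out are infinitesimally Euclidean. The last condition is automatic in spaces with Euclidean tangents. In those spaces contractivity therefore implies convexity with the same constant. No curvature bound, compactness, reference measure or smooth approximation is needed. We also prove a dimensional version (Theorem 2.7) and, for functions bounded below with boundedly compact sublevels, a version for proximal maps (Theorem 3.3). Theorem 3.4 shows that no non-Euclidean tangent norm can be allowed.

The idea of deforming a curve by the flow for a variable time comes from Daneri and Savaré [8], who built on Otto and Westdickenberg [22]. Two further steps remove the smoothness it requires. A category argument shows that the deformed curves form a locally Lipschitz surface, even if the function is infinite on the original curve. Metric differentiation of this surface then replaces calculus on the ambient space.

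Throughout, $(X,d)$ is a metric space, not necessarily complete, and $f:X\to(-\infty,+\infty]$ is proper and lower semicontinuous. We call $X$ a length space if $d(x,y)$ is the infimum of the lengths of curves from $x$ to $y$. Geodesics are minimizing and have constant speed. The metric speed of an absolutely continuous curve $u$ is denoted by $|u'|$. For $\lambda\in\mathbb R$, the function $f$ is *$\lambda$-convex* if every geodesic $\gamma:[0,1]\to X$ satisfies
$$f(\gamma(\theta))\le(1-\theta)f(\gamma(0))+\theta f(\gamma(1))-\frac\lambda2\theta(1-\theta)d(\gamma(0),\gamma(1))^2,\quad 0<\theta<1. \tag{1.1}$$

**Definition 1.1.** *A Borel function $G:X\to[0,+\infty]$ is an upper gradient of $f$ if*
$$|f(\gamma(b))-f(\gamma(a))|\le\int_a^bG(\gamma)\,|\gamma'|\,dt$$
*for every absolutely continuous curve $\gamma:[a,b]\to\operatorname{dom}f$.*

Every Borel strong upper gradient in the sense of [2] has this property. If $f$ is locally Lipschitz, so does the slope
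$$|\partial f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}.$$

A *flow* is a family of maps $S_t:X\to X$, $t\ge0$, with $S_0=\mathrm{id}$ and $S_{t+r}=S_tS_r$, whose trajectories $t\mapsto S_tx$ are continuous on $[0,\infty)$.

**Definition 1.2.** *A flow $S$ is a gradient flow of $f$ if there is an upper gradient $G$ with the following property. Every trajectory $u(t)=S_tx$ is locally absolutely continuous on $(0,\infty)$, lies in $\operatorname{dom}f$ for $t>0$, and satisfies*
$$f(u(b))+\frac12\int_a^b\big(|u'|^2+G(u)^2\big)\,dt\le f(u(a)),\qquad 0\le a<b. \tag{1.2}$$

Thus the trajectories are curves of maximal slope [2]. By Definition 1.1 and Young's inequality, $f\circ u$ is locally absolutely continuous on $(0,\infty)$, and
$$-(f\circ u)'=|u'|^2=G(u)^2\quad\text{a.e.} \tag{1.3}$$
The definition forces $\operatorname{dom}f$ to be dense. For other functions, one takes as $X$ the domain or its closure.

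Given a continuous $c:[0,\infty)\to(0,\infty)$, we say that $S$ is *$c$-Lipschitz* if
$$d(S_tx,S_ty)\le c(t)\,d(x,y)\qquad\text{for all }x,y\in X,\ t\ge0.$$
It is *$\lambda$-contractive* if this holds with $c(t)=e^{-\lambda t}$.

**Definition 1.3.** *A flow $S$ is an $\mathrm{EVI}_\lambda$ flow of $f$ if, for all $x\in X$ and $t>0$, we have $S_tx\in\operatorname{dom}f$ and*
$$\frac12\frac{d^+}{dt}d(S_tx,y)^2+\frac\lambda2d(S_tx,y)^2\le f(y)-f(S_tx)\qquad\text{for all }y\in\operatorname{dom}f. \tag{1.4}$$
*Here $d^+/dt$ is the upper right derivative.*

For the next result see [18, Section 2.2 and Theorem 3.5].

**Theorem 1.4.** *Every $\mathrm{EVI}_\lambda$ flow is a $\lambda$-contractive gradient flow. One may take for $G$ the global slope*
$$G(x)=\sup_{y\ne x}\frac{\big(f(x)-f(y)+\frac\lambda2d(x,y)^2\big)^+}{d(x,y)},$$
*with $G=+\infty$ outside $\operatorname{dom}f$.*

We also need Kirchheim's theorem [15].

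**Theorem 1.5.** *Let $\Phi$ be a Lipschitz map from a rectangle in $\mathbb R^2$ to a metric space. For almost every $z$ there is a seminorm $N_z$ on $\mathbb R^2$ such that*
$$d(\Phi(z+w),\Phi(z+w'))=N_z(w-w')+o(|w|+|w'|).$$

We call $N_z$ the metric differential of $\Phi$ at $z$. A seminorm is *Euclidean* if its square is a quadratic form, possibly degenerate.

**Definition 1.6.** *The space $X$ has Euclidean tangents if the metric differential of every Lipschitz map from a rectangle to $X$ is Euclidean almost everywhere.*

This is the version for Lipschitz maps of property (ET) of Lytchak and Wenger [17]. It passes to subsets. Examples are listed in Proposition 3.1.

## 2. MEAN VALUE INEQUALITY AND CHARACTERIZATION OF CONVEX FUNCTIONS

We first establish the regularity of the surfaces swept out by a gradient flow. This gives a mean value inequality, from which the characterization follows.

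In the next two lemmas, $S$ is a $c$-Lipschitz gradient flow of $f$ and $\gamma:\mathbb R\to X$ is a $1$-Lipschitz curve. Curves defined on compact intervals are extended by constants. Put
$$\Phi(s,\tau)=S_\tau\gamma(s),\qquad F=f\circ\Phi,\qquad v=G\circ\Phi,\qquad E(a,b)=\int_a^b\frac{d\tau}{c(\tau)^2}.$$
Then $\Phi$ is continuous and $v$ is Borel. The function $F$ is lower semicontinuous, nonincreasing in $\tau$, and finite for $\tau>0$. We write $\partial_s,\partial_\tau$ for the coordinate vectors and $N$ for the metric differential of $\Phi$.

**Lemma 2.1.** *Let $I$ be a nondegenerate compact interval and $t_0\ge0$. Suppose that $F(\cdot,t)$ is bounded above on $I$ for each $t>t_0$. If $t_0<a<b$, then $\Phi$ and $F$ are Lipschitz on $I\times[a,b]$. At almost every point of this rectangle,*
$$N(\partial_s)\le c(\tau),\qquad N(\partial_\tau)=v,\qquad\partial_\tau F=-v^2, \tag{2.1}$$
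$$|DF(w)|\le v\,N(w)\qquad\text{for all }w\in\mathbb R^2. \tag{2.2}$$
*Moreover,*
$$F(s_1,b)\le F(s_0,a)+\frac{(s_1-s_0)^2}{4E(a,b)}\qquad\text{for all }s_0,s_1\in I. \tag{2.3}$$

*Proof.* Choose $a'\in(t_0,a)$ and let $\bar c=\max_{[0,b]}c$. Fix $s\in I$ and put $u=\Phi(s,\cdot)$. The semigroup law gives $|u'|(\tau)\le\bar c\,|u'|(r)$ whenever $0<r<\tau\le b$ and both speeds exist. Square this inequality and integrate over $r\in(a',a)$. By (1.3),
$$(a-a')\,|u'|(\tau)^2\le\bar c^{\,2}\big(F(s,a')-F(s,a)\big)\qquad\text{for a.e. }\tau\in[a,b].$$
On $I$, the function $F(\cdot,a')$ is bounded above by assumption, and $F(\cdot,a)$ is bounded below by lower semicontinuity. Hence $|u'|\le K$ a.e. on $[a,b]$, with $K$ independent of $s$.

It follows that $\Phi$ is $K$-Lipschitz in $\tau$ and $\bar c$-Lipschitz in $s$. By (1.3), $F$ is $K^2$-Lipschitz in $\tau$, and $v\le K$ almost everywhere. For almost every $\tau$, Fubini's theorem and Definition 1.1 show that $F(\cdot,\tau)$ is $K\bar c$-Lipschitz. Continuity in $\tau$ extends this to every $\tau\in[a,b]$. Thus both maps are Lipschitz.

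Now $N$ and $DF$ exist almost everywhere, and (2.1) follows from (1.3) and the Lipschitz bound on $S_\tau$. Fix $w\in\mathbb Q^2\setminus\{0\}$. On almost every line parallel to $w$, the function $v$ is essentially bounded. Applying Definition 1.1 on subsegments and differentiating gives $|DF(w)|\le vN(w)$ almost everywhere. Since $\mathbb Q^2$ is countable and dense, we obtain (2.2).

By continuity, it suffices to prove (2.3) for interior points $s_0,s_1$ of $I$. Consider the paths
$$z_\sigma(\tau)=(\sigma+s(\tau),\tau),\qquad s(\tau)=s_0+(s_1-s_0)\frac{E(a,\tau)}{E(a,b)},\qquad a\le\tau\le b. \tag{2.4}$$
They satisfy $\int_a^bc^2s'^2\,d\tau=(s_1-s_0)^2/E(a,b)$. The map $(\sigma,\tau)\mapsto z_\sigma(\tau)$ preserves area. Therefore, for almost every small $\sigma$, both (2.1) and (2.2) hold at $z_\sigma(\tau)$ for almost every $\tau$. At these points,
$$(F\circ z_\sigma)'=s'\partial_sF-v^2\le c|s'|v-v^2\le\tfrac14c^2s'^2.$$
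Integrate and let $\sigma\to0$. □

Lower semicontinuity gives no upper bound for $F$. The next lemma shows that the bound assumed above nevertheless always holds.

**Lemma 2.2.** *For every $t>0$, the function $F(\cdot,t)$ is bounded above on compact intervals. Consequently, $\Phi$ and $F$ are locally Lipschitz on $\mathbb R\times(0,\infty)$, and the conclusions of Lemma 2.1 hold for every $I$ and all $0<a<b$.*

*Proof.* Fix $t_0>0$. Call a set $A\subset\mathbb R$ *good* if $F(\cdot,t)$ is bounded above on $A$ for each $t>t_0$. Finite sets are good, and so are finite unions of good sets. Let $W$ be the union of all good open intervals. Compact subsets of $W$ are good. Since $t_0$ is arbitrary, it suffices to prove that the closed set $Z=\mathbb R\setminus W$ is empty.

We first claim that if $(p,q)\subset W$ is bounded, then $[p,q]$ is good. Fix $s_0\in(p,q)$ and $t_0<a<t$. For $s\in(p,q)$, the compact interval between $s_0$ and $s$ is good, so (2.3) gives
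$$F(s,t)\le F(s_0,a)+\frac{(q-p)^2}{4E(a,t)}.$$
Hence $(p,q)$ is good. Adding the two endpoints proves the claim.

Suppose that $Z\ne\emptyset$. The closed sets $Z\cap\{F(\cdot,t_0)\le k\}$, $k\in\mathbb N$, cover $Z$. By Baire's theorem, there are a number $k$ and a bounded open interval $V$ meeting $Z$ such that
$$F(\cdot,t_0)\le k\quad\text{on }V\cap Z.$$
Let $s\in V\setminus Z$. There is $z\in V\cap Z$ such that the open interval between $s$ and $z$ lies in $W$. By the claim, Lemma 2.1 applies on its closure, including the endpoint $z$. Thus, for $t_0<a<t$,
$$F(s,t)\le F(z,a)+\frac{|V|^2}{4E(a,t)}\le k+\frac{|V|^2}{4E(a,t)}.$$
The last bound also holds for $s\in V\cap Z$, because $F$ is nonincreasing in $\tau$. Therefore $V$ is good, contrary to $V\cap Z\ne\emptyset$. □

**Definition 2.3.** *A $c$-Lipschitz gradient flow is Euclidean if, for every $1$-Lipschitz curve $\gamma$, the metric differential of $(s,\tau)\mapsto S_\tau\gamma(s)$ is Euclidean almost everywhere in $\mathbb R\times(0,\infty)$.*

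By Lemma 2.2, this condition is meaningful, and it holds whenever $X$ has Euclidean tangents. We come to the mean value inequality.

**Theorem 2.4.** *Let $X$ be a length space and $S$ a $c$-Lipschitz gradient flow of $f$. For all $x,y\in X$ and $0\le a<b$,*
$$f(S_bx)\le f(S_ay)+\frac{d(x,y)^2}{4E(a,b)}. \tag{2.5}$$
*If $S$ is Euclidean, then also*
$$f(S_bx)+\frac{d(S_bx,S_ay)^2}{2(b-a)}\le f(S_ay)+\frac{d(x,y)^2}{2E(a,b)}. \tag{2.6}$$

*Proof.* Since $f(S_ay)\le f(y)$ and $S_ay\to y$ as $a\to0$, we may assume $a>0$. Given $L>d(x,y)$, choose a $1$-Lipschitz curve with $\gamma(0)=y$ and $\gamma(L)=x$. Inequality (2.5) follows from (2.3) by letting $L\to d(x,y)$.

Suppose that $S$ is Euclidean. Consider a point where (2.1) and (2.2) hold and $N(w)^2=g(w,w)$ for a symmetric bilinear form $g$. By (2.2), the polynomial
$$w\longmapsto DF(w)+\tfrac12g(w,w)+\tfrac12v^2$$
is nonnegative. By (2.1), it vanishes at $w=\partial_\tau$. Its derivative vanishes there too, so
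$$DF=-g(\partial_\tau,\cdot).$$
Expanding the square, we obtain for all real $p,q$ the identity
$$N(p\partial_s+q\partial_\tau)^2=p^2N(\partial_s)^2-2q\,DF(p\partial_s+q\partial_\tau)-q^2v^2. \tag{2.7}$$

Use the paths (2.4) with $s_0=0$ and $s_1=L$. For almost every $\sigma$, identity (2.7) gives
$$|(\Phi\circ z_\sigma)'|^2\le c^2s'^2-2(F\circ z_\sigma)'\qquad\text{a.e. on }[a,b].$$
Integrate, apply the Cauchy–Schwarz inequality on the left, and let $\sigma\to0$. The result is
$$\frac{d(S_ay,S_bx)^2}{b-a}\le\frac{L^2}{E(a,b)}-2\big(f(S_bx)-f(S_ay)\big).$$
Letting $L\to d(x,y)$ proves (2.6). □

Inequality (2.6) loses no information: multiplying it by $b-a$ and letting $b\downarrow a>0$ recovers the Lipschitz bound $c(a)$. For $c=1$, inequality (2.5) gives
$$f(S_tx)-f(y)\le \frac{d(x,y)^2}{4t}$$
in every length space. The function $f(x)=x$ on $\mathbb R$ shows that this constant is optimal. For the entropy, estimates of type (2.5) go back to [4, 21], and Stefani [26] obtained inequalities of type (2.6) on metric measure groups.

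The following is the main result.

**Theorem 2.5.** *Let $X$ be a length space, $f$ a proper lower semicontinuous function, $S$ a flow on $X$, and $\lambda\in\mathbb R$. The following are equivalent:*

*(a) $S$ is an $\mathrm{EVI}_\lambda$ flow of $f$;*

*(b) $S$ is a $\lambda$-contractive Euclidean gradient flow of $f$.*

*Either condition implies that $f$ is $\lambda$-convex. In particular, if $X$ has Euclidean tangents and $f$ has a $\lambda$-contractive gradient flow, then this flow is an $\mathrm{EVI}_\lambda$ flow and $f$ is $\lambda$-convex.*

*Proof.* (b)⇒(a). For $c(t)=e^{-\lambda t}$ we have
$$\rho(h):=\frac h{E(0,h)}=1-\lambda h+O(h^2).$$
For $y\in\operatorname{dom}f$, inequality (2.6) with $a=0$ and $b=h$ reads
$$d(S_hx,y)^2-\rho(h)\,d(x,y)^2\le2h\big(f(y)-f(S_hx)\big). \tag{2.8}$$
Replace $x$ by $S_tx$, divide by $2h$ and let $h\downarrow0$. This gives (1.4).

(a)⇒(b). By Theorem 1.4, $S$ is a $\lambda$-contractive gradient flow, so Lemma 2.2 applies. Fix $\gamma$, let $z$ be a point where both $N$ and $DF$ exist, and write $e=\partial_\tau$. Given $w\in\mathbb R^2$, $t\ge0$ and a small $\varepsilon>0$, integrate (1.4) with $y=\Phi(z)$ along the trajectory
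$$r\longmapsto\Phi(z+\varepsilon w+re),\qquad0\le r\le\varepsilon t.$$
The term containing $\lambda$ is $O(\varepsilon^3)$. Dividing by $\varepsilon^2/2$ and letting $\varepsilon\to0$, we find
$$N(w+te)^2-N(w)^2\le-2t\,DF(w)-t^2DF(e). \tag{2.9}$$
Replacing $w$ by $-w-te$ gives the opposite inequality. Hence (2.9) is an equality. Replacing $w$ by $-w$ extends this equality to negative $t$. Taking $w=p\partial_s$, we see that $N(p\partial_s+te)^2$ is a quadratic form in $(p,t)$. Thus $S$ is Euclidean.

Finally, convexity follows as in [8]. Let $\gamma:[0,1]\to X$ be a geodesic of length $L$ with endpoints $y_0,y_1\in\operatorname{dom}f$, and put $x=\gamma(\theta)$. Every $x'\in X$ satisfies
$$(1-\theta)d(x',y_0)^2+\theta d(x',y_1)^2\ge\theta(1-\theta)L^2,$$
with equality at $x'=x$. Adding the inequalities (2.8) for $y_0$ and $y_1$ with weights $1-\theta$ and $\theta$ gives
$$f(S_hx)\le(1-\theta)f(y_0)+\theta f(y_1)+\frac{\rho(h)-1}{2h}\,\theta(1-\theta)L^2.$$
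Let $h\downarrow0$ and use lower semicontinuity to obtain (1.1). □

Being Euclidean does not depend on $\lambda$. Using both directions of the theorem, we get a consequence that needs no assumption on tangents.

**Corollary 2.6.** *On a length space, an $\mathrm{EVI}_\mu$ flow which is $\lambda$-contractive is an $\mathrm{EVI}_\lambda$ flow. Thus the best contraction rate of an EVI flow equals its best EVI constant.*

The method also detects dimension. Following [10], for $m>0$ we call $f$ *$(\lambda,m)$-convex* if it is $\lambda$-convex and, for every unit speed geodesic $\gamma$ with endpoints in $\operatorname{dom}f$, the function $h=f\circ\gamma$ satisfies
$$h''\ge\lambda+\frac{(h')^2}m$$
in the sense of distributions. Estimate (2.10) below was studied for the heat flow in [6].

**Theorem 2.7.** *Let $X$ be a geodesic space with Euclidean tangents, and let $S$ be a gradient flow of $f$. The estimate*
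$$d(S_tx,S_ty)^2\le e^{-2\lambda t}d(x,y)^2-\frac2m\int_0^te^{-2\lambda(t-r)}\big(f(S_rx)-f(S_ry)\big)^2dr \tag{2.10}$$
*holds for all $x,y\in X$ and $t>0$ if and only if $S$ is an $\mathrm{EVI}_\lambda$ flow and $f$ is $(\lambda,m)$-convex.*

*Proof.* Assume (2.10). By Theorem 2.5, $S$ is an $\mathrm{EVI}_\lambda$ flow and $f$ is $\lambda$-convex. Let $\gamma:[0,L]\to X$ be a unit speed geodesic with endpoints in $\operatorname{dom}f$. The function $h=f\circ\gamma$ is $\lambda$-convex and lower semicontinuous, so it is continuous on $[0,L]$ and locally Lipschitz in $(0,L)$. Since $F(s,\tau)\le h(s)$ and $F$ is lower semicontinuous, $F$ is bounded on $[0,L]\times[0,1]$, and $F(s,\tau)\to h(s)$ as $\tau\to0$.

Apply (2.10) to $\gamma(s)$ and $\gamma(s+\varepsilon)$ and divide by $\varepsilon^2$. By Fatou's lemma, for almost every $(s,\tau)$,
$$N(\partial_s)^2\le e^{-2\lambda\tau}-\frac2m\int_0^\tau e^{-2\lambda(\tau-r)}\,(\partial_sF(s,r))^2\,dr. \tag{2.11}$$

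Take $0\le\varphi\in C_c^\infty(0,L)$ and a small $t>0$. For almost every $\sigma>0$, both (2.7) and (2.11) hold almost everywhere on the graph of $\sigma+t\varphi$. Integrate (2.7) along this graph, with $p=1$ and $q=t\varphi'$, and integrate the term containing $DF$ by parts. The integral of the left side is at least $d(S_\sigma\gamma(0),S_\sigma\gamma(L))^2/L$. Letting $\sigma\to0$, we get
$$L\le\int_0^Le^{-2\lambda t\varphi}ds+2t\int_0^L\varphi''(s)F(s,t\varphi(s))\,ds-\frac{2t}m\,e^{-2|\lambda|t\max\varphi}\int_\Omega(\partial_sF^t)^2,$$
where $\Omega=\{(s,r):0<r<\varphi(s)\}$ and $F^t(s,r)=F(s,tr)$.

As $t\to0$, the functions $F^t$ converge in $L^2(\Omega)$ to $(s,r)\mapsto h(s)$. The last integral is lower semicontinuous under this convergence. Subtracting $L$ and dividing by $2t$, we conclude that
$$\int_0^L\varphi''h\,ds\ge\lambda\int_0^L\varphi\,ds+\frac1m\int_0^L\varphi\,(h')^2ds.$$
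Hence $f$ is $(\lambda,m)$-convex.

For the converse, put $D(t)=d(S_tx,S_ty)^2$ and fix $t>0$ with $D(t)=L^2>0$. Let $\gamma$ be a unit speed geodesic from $S_tx$ to $S_ty$, and let $h=f\circ\gamma$. For $0<\varepsilon<L/2$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{D(r)}L\le\frac{d(S_rx,\gamma(\varepsilon))^2}\varepsilon+(L-2\varepsilon)+\frac{d(S_ry,\gamma(L-\varepsilon))^2}\varepsilon,$$
with equality at $r=t$. Apply (1.4) to the two squared distances and let $\varepsilon\to0$. We obtain
$$\frac1{2L}\frac{d^+}{dt}D(t)\le h'(0+)-h'(L-)\le-\lambda L-\frac{(h(L)-h(0))^2}{mL}.$$
Therefore
$$\frac{d^+}{dt}D\le-2\lambda D-\frac2m\big(f(S_tx)-f(S_ty)\big)^2.$$
This also holds when $D(t)=0$, since the trajectories then coincide from time $t$ on. The function $D$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, so integration gives (2.10). □

## 3. APPLICATIONS AND EXAMPLES

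We now list spaces to which Theorem 2.5 applies, derive a criterion in terms of proximal maps, and show that the hypotheses are needed. The blow-up argument in the first proposition is that of [17, Section 11].

**Proposition 3.1.** *The following spaces have Euclidean tangents:*

*(a) spaces of any dimension with curvature bounded above or below in the sense of Alexandrov;*

*(b) $\mathrm{RCD}(K,m)$ spaces with $m<\infty$;*

*(c) the Wasserstein space $(\mathcal P_2(M),W_2)$ over a complete connected Riemannian manifold $M$;*

*(d) sub-Riemannian manifolds.*

*Proof.* A seminorm $N$ is Euclidean as soon as
$$N(w+e)^2+N(w-e)^2-2N(w)^2-2N(e)^2 \tag{3.1}$$
is always nonnegative or always nonpositive. Indeed, substituting $(w+e,w-e)$ for $(w,e)$ multiplies (3.1) by $-2$, so the parallelogram law holds. A degenerate seminorm on $\mathbb R^2$ is always Euclidean.

In cases (a) and (b), suppose that $N_z$ is a norm. By Theorem 1.5, $(\mathbb R^2,N_z)$ embeds isometrically in an ultralimit of rescalings of $X$ at $\Phi(z)$. This limit is $\mathrm{CAT}(0)$, nonnegatively curved, or $\mathrm{RCD}(0,m)$. Accordingly, the function
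$$t\longmapsto N_z(w+te)^2-t^2N_z(e)^2$$
is convex, concave, or affine. In the last case we use the splitting theorem [11], by which a line in an $\mathrm{RCD}(0,m)$ space splits off as a Euclidean factor. So (3.1) has a fixed sign.

In case (c), let $\mathcal A$ be a countable $\mathbb Q$-linear subspace of $C_c^\infty(M)$ which is dense in the $C^1$ norm. A Lipschitz curve $\mu_t$ solves the continuity equation with a velocity field that, for almost every $t$, has $L^2(\mu_t)$ norm $|\mu'|(t)$ and lies in the closure of the gradients of test functions; see [2, Chapter 8] and [9, Section 2]. Hence
$$|\mu'|(t)^2=\sup_{\varphi\in\mathcal A}\Big\{2\frac d{dt}\int\varphi\,d\mu_t-\int|\nabla\varphi|^2d\mu_t\Big\}\quad\text{for a.e. }t.$$
Let $\Phi$ be a Lipschitz map from a rectangle to $\mathcal P_2(M)$. By Fubini's theorem, for almost every $z$ and all $w\in\mathbb Q^2$,
$$N_z(w)^2=\sup_{\varphi\in\mathcal A}B(\varphi,w),\qquad B(\varphi,w)=2\,D\Big(\int\varphi\,d\Phi\Big)(z)\,w-\int|\nabla\varphi|^2d\Phi(z).$$
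The function $B$ is a quadratic form in the pair $(\varphi,w)$, so
$$B(\varphi+\psi,w+e)+B(\varphi-\psi,w-e)=2B(\varphi,w)+2B(\psi,e).$$
Taking suprema shows that (3.1) is nonnegative for rational vectors, and hence for all vectors.

In case (d), a Lipschitz curve is horizontal, and its metric speed is almost everywhere the sub-Riemannian norm of its velocity [1, Chapter 3]. Thus
$$|\gamma'|^2=\sup_{\varphi\in\mathcal A}\big\{2(\varphi\circ\gamma)'-|\nabla_H\varphi|^2(\gamma)\big\},$$
where $\nabla_H$ is the horizontal gradient. The proof of (c) applies. □

Where convex functions are known to generate EVI flows, we obtain an equivalence.

**Corollary 3.2.** *Let $f$ be proper and lower semicontinuous.*

*(a) On a complete $\mathrm{CAT}(0)$ space, $f$ is $\lambda$-convex if and only if $\overline{\operatorname{dom}f}$ is convex and carries a $\lambda$-contractive gradient flow of $f$.*

*(b) On $\mathcal P_2(M)$, where $M$ is a closed connected Riemannian manifold, a function $f$ with dense domain is $\lambda$-convex if and only if it has a $\lambda$-contractive gradient flow.*

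*Proof.* Sufficiency follows from Theorem 2.5 and Proposition 3.1. Conversely, in both settings a proper lower semicontinuous $\lambda$-convex function has an $\mathrm{EVI}_\lambda$ flow on the closure of its domain. See [2, Theorem 4.0.4] and [18, Section 3.4] for (a), and [12, 19] for (b). Now apply Theorem 1.4. □

The next criterion assumes neither an upper gradient nor a dense domain.

**Theorem 3.3.** *Let $X$ be a complete geodesic space with Euclidean tangents. Let $f$ be proper, lower semicontinuous and bounded below, and suppose that closed bounded subsets of its sublevels are compact. Assume that, for all $0<\tau\le\tau_0$, the proximal map*
$$J_\tau x=\operatorname*{argmin}_{p\in X}\Big\{f(p)+\frac{d(x,p)^2}{2\tau}\Big\}$$
*is single-valued and $1$-Lipschitz on $X$. Then any two points of $\operatorname{dom}f$ are joined by a geodesic satisfying (1.1) with $\lambda=0$.*

*Proof.* Put $Y=\operatorname{dom}f$ and $G_\tau(x)=d(x,J_\tau x)/\tau$, and let $f_\tau(x)$ be the minimum value above. We prove the following statements:

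(i) $Y$ is a length space;

(ii) $G=\sup_\tau G_\tau$ is a lower semicontinuous upper gradient;

(iii) $f$ has a $0$-contractive gradient flow on $Y$.

Let $0<\mu<\tau$ and $p=J_\tau x$. Choose $z$ on a geodesic from $p$ to $x$ with $d(p,z)=\mu G_\tau(x)$. For every $q\in X$,
$$\frac{d(x,q)^2}\tau\le\frac{d(x,z)^2}{\tau-\mu}+\frac{d(z,q)^2}\mu,$$
with equality at $q=p$. Hence $J_\mu z=p$. Since $J_\mu$ is $1$-Lipschitz,
$$d(J_\mu x,J_\tau x)\le(\tau-\mu)G_\tau(x),\qquad d(J_\mu p,p)\le\mu G_\tau(x). \tag{3.2}$$
The first inequality shows that $G_\tau(x)$ is nonincreasing in $\tau$. Together with the second, this gives
$$G(J_\tau x)\le G_\tau(x)\le G_\mu(x). \tag{3.3}$$

(i) For $x\in Y$ we have $G_\tau(x)^2\le2(f(x)-\inf f)/\tau$. By (3.2), the curve $\mu\mapsto J_\mu x$ joins $x$ to $J_\tau x$ within $Y$ and has length $O(\sqrt\tau)$. Given $x,y\in Y$, connect these two curves by the image under $J_\tau$ of a geodesic from $x$ to $y$. The total length is at most $d(x,y)+O(\sqrt\tau)$.

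(ii) Each $G_\tau$ is continuous, so $G$ is lower semicontinuous. Using $J_\tau x$ as a competitor for $y$ gives
$$f_\tau(y)-f_\tau(x)\le G_\tau(x)\,d(x,y)+\frac{d(x,y)^2}{2\tau}.$$
Thus $f_\tau$ is locally Lipschitz and has $G_\tau$, hence $G$, as an upper gradient. Since $f_\tau\to f$ pointwise as $\tau\to0$, the claim follows.

(iii) For $x\in Y$, De Giorgi's identity [2, Theorem 3.1.4] states that
$$f(x)-f_\tau(x)=\frac12\int_0^\tau G_\mu(x)^2d\mu.$$
By (3.3),
$$f(J_\tau x)+\frac{d(x,J_\tau x)^2}{2\tau}+\frac\tau2G(J_\tau x)^2\le f(x). \tag{3.4}$$
Sum (3.4) along the discrete trajectory $u_\tau(t)=J_\tau^{\lceil t/\tau\rceil}x$. This trajectory stays in a sublevel of $f$, and
$$d(u_\tau(t),u_\tau(r))^2\le2\big(f(x)-\inf f\big)\big(|t-r|+\tau\big).$$
By the Arzelà–Ascoli argument [2, Proposition 3.3.1], every sequence $\tau\to0$ has a subsequence along which $u_\tau$ converges pointwise to a continuous curve.

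The space $Y$ is separable and the iterates of $J_\tau$ are $1$-Lipschitz. A diagonal argument therefore gives one sequence that works for all $x\in Y$. The limits define $1$-Lipschitz maps $S_t:Y\to Y$. They form a flow, because the iterates obey the semigroup law up to one step, whose length tends to zero. Lower semicontinuity of $f$, of $G$ and of the action gives absolute continuity of the trajectories and (1.2) with $a=0$. The semigroup law gives (1.2) for every $a$.

Now let $y_0,y_1\in Y$ and $L=d(y_0,y_1)$. By (i), for each $t>0$ there is $x_t\in Y$ with $d(x_t,y_i)^2\le L^2/4+t^2$ for $i=0,1$. Put $z_t=S_tx_t$. Theorem 2.4, applied on $Y$, gives
$$\Big[\frac{d(z_t,y_0)^2+d(z_t,y_1)^2}2-\frac{L^2}4\Big]+2t\Big[f(z_t)-\frac{f(y_0)+f(y_1)}2\Big]\le t^2.$$
The first bracket is nonnegative and the second is bounded below. So the first tends to zero as $t\to0$, and the second is at most $t/2$. By compactness, $z_t$ has a cluster point $z$. It is a midpoint of $y_0,y_1$, and $f(z)\le(f(y_0)+f(y_1))/2$. Repeated bisection, completeness and lower semicontinuity produce the required geodesic. □

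For example, if $M$ is a closed connected Riemannian manifold, then $\mathcal P_2(M)$ is compact. Every proper lower semicontinuous functional on it whose proximal maps are single-valued and nonexpansive for small steps is therefore convex along some geodesic between any two points of its domain.

On a Hadamard manifold, Theorem 3.3 contains the implication from monotonicity to convexity in [14, Theorem 2.8] for functions bounded below. Indeed, let $p\ne q$ be proximal points of $x$ and $y$. Then $\tau^{-1}\exp_p^{-1}x\in\partial f(p)$ and $\tau^{-1}\exp_q^{-1}y\in\partial f(q)$. The distance between the geodesics from $p$ to $x$ and from $q$ to $y$, both parametrized on $[0,1]$, is convex. Monotonicity says that its initial derivative is nonnegative. Hence $d(p,q)\le d(x,y)$.

We turn to the necessity of the hypotheses.

**Theorem 3.4.** *Let $V$ be any non-Euclidean normed plane. There are a proper geodesic space $X$, obtained by gluing two half-planes of $V$ along their boundaries, and a $1$-Lipschitz function $f$ on $X$ with the following properties: $f$ has a gradient flow consisting of isometries, but $f$ is not $\lambda$-convex for any $\lambda\in\mathbb R$.*

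*Proof.* Call $(e,\xi)$ a dual pair if $e\in V$ and $\xi\in V^*$ have norm one and $\xi(e)=1$. Suppose that $\eta(e)=\xi(w)$ for all dual pairs $(e,\xi)$ and $(w,\eta)$. Fix dual pairs $(e_i,\xi_i)$ such that $e_1,e_2$ is a basis. Every unit vector $w=w_1e_1+w_2e_2$ then satisfies
$$1=\eta(w)=w_1\xi_1(w)+w_2\xi_2(w),$$
so the norm is Euclidean. Since it is not, there are dual pairs with
$$\alpha:=\eta(e)<\beta:=\xi(w).$$
In particular, $e$ and $w$ are linearly independent.

Choose linear coordinates $(x,y)$ on $V$ with $x=\xi$, $e=(1,0)$ and $y(w)>0$. Let $N_-$ be the norm in these coordinates. Define $N_+$ in the same way with the two pairs exchanged. Both norms satisfy
$$N_\pm(x,y)\ge|x|=N_\pm(x,0).$$
Let $X$ be $\mathbb R^2$ with the length metric given by $N_-$ on $\{y\le0\}$ and by $N_+$ on $\{y\ge0\}$. It is proper and geodesic. The function $f(x,y)=x$ is $1$-Lipschitz. The isometries $S_t(x,y)=(x-t,y)$ form a gradient flow of $f$, with $G=|\partial f|=1$.

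Put $h_\pm(p)=N_\pm(p,1)$. These functions are convex. The quotients $p/h_\pm(p)$ are nondecreasing, because $N_\pm(1,\cdot)$ is convex and minimal at $0$. The directions of $w$ and $e$ give numbers $p_w,p_e$ with
$$\frac{p_w}{h_-(p_w)}=\beta,\quad\alpha\in\partial h_-(p_w),\qquad\frac{p_e}{h_+(p_e)}=\alpha,\quad\beta\in\partial h_+(p_e).$$
Fix $\kappa\in(\alpha,\beta)$. As $|\kappa|<1$, the function $h_\pm(p)-\kappa p$ attains a positive minimum $\mu_\pm$ at some $p_\pm$. Monotonicity of $\partial h_\pm$ gives $p_-\ge p_w$ and $p_+\le p_e$.

The function equal to $\kappa x+\mu_\pm y$ on $\{\pm y\ge0\}$ is $1$-Lipschitz on $X$. It increases at unit rate along the broken line from $(-p_-,-1)$ through the origin to $(p_+,1)$. This broken line is therefore a geodesic. Along it, the derivative of $f$ with respect to arc length is
$$\frac{p_-}{h_-(p_-)}\ge\beta\quad\text{before the origin},\qquad\frac{p_+}{h_+(p_+)}\le\alpha\quad\text{after the origin}.$$
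A downward jump of the derivative excludes $\lambda$-convexity for every $\lambda$. □

**Example 3.5.** Let $S_t=\mathrm{id}$, which is $0$-contractive. Three other requirements in Theorem 2.5 cannot be omitted.

(a) *The length property.* On a two-point space, $S$ is a Euclidean gradient flow of every finite function. It is not an $\mathrm{EVI}_0$ flow unless the function is constant.

(b) *The upper gradient property.* On $\mathbb R$, let $f=0$ on $(-\infty,0]$ and $f=1$ on $(0,\infty)$. This function is lower semicontinuous and its slope vanishes everywhere. Thus (1.2) holds with $G=|\partial f|$, but $f$ is not convex.

(c) *Finite energy at positive times.* On $\mathbb R$, let $f(p/q)=q$ for fractions in lowest terms with $q>0$, and let $f=+\infty$ at irrational points. The sublevels of $f$ are closed, its domain is dense, and $G=0$ is an upper gradient. Every trajectory starting in the domain satisfies (1.2), but $f$ is not convex.

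## References

[1] A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

[2] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[3] L. Ambrosio, N. Gigli, G. Savaré, Bakry–Émery curvature-dimension condition and Riemannian Ricci curvature bounds, Ann. Probab., **43** (2015) 339–404.

[4] S. G. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, J. Math. Pures Appl., **80** (2001) 669–696.

[5] F. Bolley, J. A. Carrillo, Nonlinear diffusion: geodesic convexity is equivalent to Wasserstein contraction, Comm. Partial Differential Equations, **39** (2014) 1860–1869.

[6] F. Bolley, I. Gentil, A. Guillin, K. Kuwada, Equivalence between dimensional contractions in Wasserstein distance and the curvature-dimension condition, Ann. Sc. Norm. Super. Pisa Cl. Sci., **18** (2018) 845–880.

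[7] R. Correa, A. Jofré, L. Thibault, Characterization of lower semicontinuous convex functions, Proc. Amer. Math. Soc., **116** (1992) 67–72.

[8] S. Daneri, G. Savaré, Eulerian calculus for the displacement convexity in the Wasserstein distance, SIAM J. Math. Anal., **40** (2008) 1104–1122.

[9] M. Erbar, The heat equation on manifolds as a gradient flow in the Wasserstein space, Ann. Inst. Henri Poincaré Probab. Stat., **46** (2010) 1–23.

[10] M. Erbar, K. Kuwada, K.-T. Sturm, On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces, Invent. Math., **201** (2015) 993–1071.

[11] N. Gigli, The splitting theorem in non-smooth context, arXiv:1302.5555.

[12] N. Gigli, S. Ohta, First variation formula in Wasserstein spaces over compact Alexandrov spaces, Canad. Math. Bull., **55** (2012) 723–735.

[13] B.-X. Han, Characterizations of monotonicity of vector fields on metric measure spaces, arXiv:1710.07953.

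[14] S. Hosseini, Characterization of lower semicontinuous convex functions on Riemannian manifolds, INS Preprint No. 1610, Universität Bonn, 2016.

[15] B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc., **121** (1994) 113–123.

[16] M. Liero, A. Mielke, Gradient structures and geodesic convexity for reaction–diffusion systems, Phil. Trans. R. Soc. A, **371** (2013) 20120346.

[17] A. Lytchak, S. Wenger, Area minimizing discs in metric spaces, Arch. Ration. Mech. Anal., **223** (2017) 1123–1182.

[18] M. Muratori, G. Savaré, Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties, J. Funct. Anal., **278** (2020) 108347.

[19] S. Ohta, Gradient flows on Wasserstein spaces over compact Alexandrov spaces, Amer. J. Math., **131** (2009) 475–516.

[20] S. Ohta, K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, Arch. Ration. Mech. Anal., **204** (2012) 917–944.

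[21] F. Otto, C. Villani, Comment on "Hypercontractivity of Hamilton–Jacobi equations", J. Math. Pures Appl., **80** (2001) 697–700.

[22] F. Otto, M. Westdickenberg, Eulerian calculus for the contraction in the Wasserstein distance, SIAM J. Math. Anal., **37** (2005) 1227–1255.

[23] G. Parker, Some convexity criteria for differentiable functions on the 2-Wasserstein space, arXiv:2306.09120.

[24] M.-K. von Renesse, K.-T. Sturm, Transport inequalities, gradient estimates, entropy and Ricci curvature, Comm. Pure Appl. Math., **58** (2005) 923–940.

[25] M.-K. von Renesse, J. M. Tölle, On an EVI curve characterization of Hilbert spaces, J. Math. Anal. Appl., **385** (2012) 589–598.

[26] G. Stefani, Generalized Bakry–Émery curvature condition and equivalent entropic inequalities in groups, J. Geom. Anal., **32** (2022) 136.

[27] D. Zagrodny, Approximate mean value theorem for upper subderivatives, Nonlinear Anal., **12** (1988) 1413–1428.
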